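\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\out}{\operatorname{out}}

\title{Continuity up to Shuffling Characterizes Compact Transformers\\ and Forces Doubts or Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pasten et al.\ proved that decoder-only Transformers with compact positional encoding are continuous in relative Hamming distance, and deduced that the infinite sequences they learn are isolated. Under the same hypotheses we prove a stronger continuity theorem, together with its converse. For any accuracy, the positions of a prompt can be colored with a bounded number of colors so that the output is determined, to that accuracy, by the last token and the approximate frequency of each token in each color. The functions with this property are exactly the uniform limits of compact Transformers. It follows that all but an exponentially small fraction of the texts of a given length are nearly interchangeable in every context. It also follows that a pattern learned with a fixed margin after a positive proportion of preamble lengths is eventually periodic, with a bounded period, whatever the compact encoding. Finally, we determine exactly which families of sequences a single compact Transformer can learn.
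\end{abstract}

\section{Introduction}

One way to find the limits of a language model is to ask which prompts it can tell apart. Pasten et al.~\cite{pasten} gave a general answer for decoder-only Transformers with compact (that is, bounded) positional encoding, which are called \emph{compact Transformers}. Their \emph{continuity} theorem says that editing a small fraction of a prompt, other than its last token, barely moves the output. Their \emph{isolation} theorem deduces that a Transformer cannot learn two infinite sequences that differ infinitely often but too rarely. Both theorems concern inputs that are close in Hamming distance. This paper shows that the same models also confuse most inputs that are far apart, and identifies exactly what they can see in a long prompt.

\subsection{Our contribution}

Consider two tests. In the first, a model reads a long random binary text $u$ followed by a second text. The second text is either $u$ or the complement $\bar u$, in which every bit is flipped, and the model must say which. In the second test, the model reads a preamble followed by many digits of $\pi$, and must keep predicting the next digit. It should do so with the same confidence whatever the length of the preamble.

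Hamming continuity is no obstacle to the first test, because the two possible prompts differ in half of their positions. The second test also looks feasible, because a compact positional encoding is an arbitrary bounded table and may store all digits of $\pi$. We show that every compact Transformer fails both.

\paragraph{Continuity up to shuffling.} Fix a compact Transformer and an accuracy $\eps$. Our main result (Theorem~\ref{thm_main}) gives numbers $m$ and $\delta>0$ and, for each length $n$, a coloring of the $n$ positions with $m$ colors. One may first \emph{permute the tokens arbitrarily within each color} and then edit a $\delta$-fraction of them. If the last token ends up unchanged, the output moves by at most $\eps$. The numbers $m$ and $\delta$ do not depend on $n$, and the coloring does not depend on the prompt. The continuity theorem of~\cite{pasten} is the case of the identity permutation.

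\paragraph{A converse.} Every function with this property is a uniform limit of compact Transformers, even of those with one multi-head layer (Theorem~\ref{thm_converse}). So any property of compact Transformers that is preserved by uniform limits already follows from the conclusion of Theorem~\ref{thm_main}.

\paragraph{Implications.} Representational collapse extends from small Hamming balls to almost the whole space. All but an exponentially small fraction of the texts of length $n$ can replace one another, in every context, while changing the output by at most $\eps$ (Corollary~\ref{cor_collapse}). This rules out the first test, even after a confidently generated chain of thought of any length.

For the second test we prove that a sequence learned with a fixed margin after a positive proportion of preamble lengths is eventually periodic, with a bounded period (Theorem~\ref{thm_periodic}). If the encoding is an arbitrary bounded function of the relative position, then every learnable sequence is eventually periodic (Corollary~\ref{cor_relative}). When the margin may depend on the sequence, we prove a converse to isolation: a family can be learned by one compact Transformer if and only if it is countable and isolated (Theorem~\ref{thm_families}).

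\subsection{Related work}

Our model and our notion of learning are those of~\cite{pasten}, where it is also remarked that finite families with positive pairwise distances are learnable. Bounds on the influence of one token go back to Hahn~\cite{hahn}, and representational collapse was studied by Barbero et al.~\cite{barbero}. For standard $k$-layer decoders, Qiao et al.~\cite{qiao} bound the influence of one token by $O((\log n)^{k-1}/n)$. These results compare prompts that differ in few tokens.

The closest results on distant prompts treat particular encodings. Lee~\cite{lee} describes a word, for rotary decoders, by its last letter and the empirical law of time, rotary phase and letter, and obtains rates for replacing long words by short ones. In that setting, cells of time and phase are natural colors. Lee also uses the states of hypothetical queries, a device that appears in our proof. Furuya, de Hoop and Peyr\'e~\cite{furuya} characterize the uniform limits of causal Transformers with the encoding $i/n$, on inputs with a common modulus of continuity, and show that one layer suffices there. In both works the positions lie in a fixed compact space in which nearby positions behave alike. A general compact encoding $p(i,j)$ provides no such space, since the rows of the table may be pairwise far apart. The main task in this paper is to construct the colors without any such geometry.

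We do so with the energy increment argument behind the weak regularity lemma of Frieze and Kannan~\cite{fk}. Levie~\cite{levie} applied that lemma to graph neural networks. Our characterization is analogous to the theorem of Blais and Yoshida~\cite{by} that the properties testable from a constant number of samples are essentially those determined by densities on a bounded partition.

Ahvonen et al.~\cite{ahvonen} show that floating-point encoder--decoder Transformers without positional encoding generate ultimately periodic sequences. Our periodicity theorem allows exact real arithmetic and arbitrary compact encodings. Its proof uses the classical splitting of a correlation sequence into an almost periodic part and a part that vanishes in density~\cite{katznelson}.

\subsection{Outline}

Section~\ref{sec_prelim} fixes the model. Section~\ref{sec_cont} states the results on continuity and Section~\ref{sec_iso} those on isolation. All proofs are in Appendix~\ref{app}.

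\section{Preliminaries}\label{sec_prelim}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the $\ell_\infty$-norm. The alphabet $\Sigma$ is finite, has $q$ elements and contains $0$ and $1$. The set of probability distributions on it is $\Delta(\Sigma)$. The prefix of length $n$ of a sequence $\alpha$ is $\alpha_{\le n}$.

\paragraph{Attention layers.} We use the layers of~\cite{pasten}, with several heads allowed. As noted there, extra heads can be simulated by extra layers, so the class of Transformers is the same.

\begin{definition}
A $d$-dimensional decoder-only attention layer with $H$ heads consists of a positional encoding $p\colon\N^2\to\R^d$ and continuous functions $val_h\colon\R^d\to\R^d$, $w_h\colon(\R^d)^3\to(0,\infty)$ for $h\in[H]$, and $F\colon(\R^d)^{H+1}\to\R^d$. It sends $(x_1,\dots,x_n)$ to $(y_1,\dots,y_n)$, where
\[
a_j^h=\frac{\sum_{i\le j}w_h(x_i,x_j,p(i,j))\,val_h(x_i)}{\sum_{i\le j}w_h(x_i,x_j,p(i,j))},\qquad y_j=F(a_j^1,\dots,a_j^H,x_j).
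\]
\end{definition}

\paragraph{Transformers.} A Transformer maps nonempty words to distributions on tokens.

\begin{definition}
A $k$-layer decoder-only Transformer $T\colon\Sigma^+\to\Delta(\Sigma)$ consists of an embedding $e\colon\Sigma\times\N\to\R^d$, $k$ attention layers, and a continuous map $\out\colon\R^d\to\Delta(\Sigma)$. On $\alpha\in\Sigma^n$ it applies the layers in turn to $(e(\alpha_1,1),\dots,e(\alpha_n,n))$ and then applies $\out$ to the last vector. It is \emph{compact} if $e$ and all positional encodings have bounded range. It is \emph{relative} if $e(\sigma,i)$ does not depend on $i$ and each $p(i,j)$ depends only on $j-i$.
\end{definition}

Rotary encodings~\cite{su} and bounded relative biases give compact relative Transformers.

\section{Continuity}\label{sec_cont}

For $\alpha,\beta\in\Sigma^n$, let $d_H(\alpha,\beta)$ be the fraction of positions at which they differ. Given a coloring $c\colon[n]\to[m]$, define the \emph{histogram} $z_c(\alpha)\in\Delta([m]\times\Sigma)$ and the \emph{shuffle distance} $d_c$ by
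\[
z_c(\alpha)(a,\sigma)=\frac{|\{i: c(i)=a,\ \alpha_i=\sigma\}|}{n},\qquad d_c(\alpha,\beta)=\tfrac12\|z_c(\alpha)-z_c(\beta)\|_1 .
\]
Matching as many equal tokens as possible in each color shows that $d_c(\alpha,\beta)$ is the least value of $d_H(\alpha',\beta)$ over the words $\alpha'$ obtained from $\alpha$ by permuting tokens within colors. Thus $d_c$ is a pseudometric with $d_c\le d_H$. Refining $c$ cannot decrease $d_c$.

\begin{theorem}\label{thm_main}
Let $T$ be a compact decoder-only Transformer and let $\eps>0$. There are $m\in\N$, $\delta>0$ and colorings $c_n\colon[n]\to[m]$, $n\in\N$, such that for every $n$ and all $\alpha,\beta\in\Sigma^n$ with $\alpha_n=\beta_n$,
\[
d_{c_n}(\alpha,\beta)\le\delta\quad\Longrightarrow\quad\|T(\alpha)-T(\beta)\|\le\eps .
\]
\end{theorem}

Since $d_{c_n}\le d_H$, this contains~\cite[Theorem 1]{pasten}. Call a function $f\colon\Sigma^+\to\Delta(\Sigma)$ \emph{continuous up to shuffling} if it satisfies the conclusion of Theorem~\ref{thm_main} for every $\eps>0$.

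\begin{theorem}\label{thm_converse}
For $f\colon\Sigma^+\to\Delta(\Sigma)$ the following are equivalent, where limits are uniform over all words of all lengths:
\begin{enumerate}
\item[(i)] $f$ is continuous up to shuffling;
\item[(ii)] $f$ is a limit of compact Transformers;
\item[(iii)] $f$ is a limit of compact Transformers with one multi-head layer.
\end{enumerate}
\end{theorem}

\subsection{Representational collapse of typical texts}

Because the colorings do not depend on the prompt, one set of typical texts works for all contexts at once.

\begin{corollary}\label{cor_collapse}
Let $T$ be compact and let $\eps>0$. There is $b>0$ such that the following holds for all large $n$. For every product distribution on $\Sigma^n$ there is a set $\mathcal G\subseteq\Sigma^n$ of probability at least $1-e^{-bn}$ with
\[
\|T(xuy)-T(xvy)\|\le\eps\qquad\text{for all }u,v\in\mathcal G,\ x\in\Sigma^*,\ y\in\Sigma^+ .
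\]
\end{corollary}

The context may depend on the texts. For uniformly random $u\in\{0,1\}^n$, both $u$ and $\bar u$ lie in $\mathcal G$ with probability at least $1-2e^{-bn}$. Taking $x=u$ then gives
\begin{equation}\label{eq_copy}
\|T(uuy)-T(u\bar uy)\|\le\eps\qquad\text{for all }y\in\Sigma^+.
\end{equation}
Suppose that, during greedy decoding from $uuy$, the top token always leads by more than $2\eps$. By~\eqref{eq_copy} and induction on the steps, greedy decoding from $u\bar uy$ produces the same text, however long it is.

This example also shows that Theorem~\ref{thm_main} is strictly stronger than Hamming continuity. For $\alpha\in\Sigma^n$ and $h=\lfloor n/2\rfloor$, let $f(\alpha)$ give probability $\frac2n|\{i\le h:\alpha_i\ne\alpha_{h+i}\}|$ to the token $1$ and the rest to $0$. This function is $2$-Lipschitz for $d_H$. By~\eqref{eq_copy} with $y=0$, its uniform distance from every compact Transformer is at least $1/2$.

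\section{Isolation}\label{sec_iso}

We keep track of the confidence with which an infinite sequence is learned.

\begin{definition}
For a Transformer $T$ and $\alpha\in\Sigma^\omega$, put
\[
\gap_n(\alpha)=T(\alpha_{\le n})(\alpha_{n+1})-\max_{\sigma\ne\alpha_{n+1}}T(\alpha_{\le n})(\sigma),\qquad M_T(\alpha)=\liminf_{n\to\infty}\gap_n(\alpha).
\]
We call $M_T(\alpha)$ the \emph{margin} of $\alpha$. As in~\cite{pasten}, $T$ \emph{eventually learns} $\alpha$ if $M_T(\alpha)>0$.
\end{definition}

If $T$ is compact and $\alpha,\beta$ differ at finitely many positions, Theorem~\ref{thm_main} gives $\|T(\alpha_{\le n})-T(\beta_{\le n})\|\to0$, so $M_T(\alpha)=M_T(\beta)$; compare~\cite[Proposition 1]{pasten}. In particular, the margin of $\alpha$ after any preamble of length $s$ equals $M_T(0^s\alpha)$. We say that $\alpha$ is \emph{eventually $P$-periodic} if $\alpha_{i+P}=\alpha_i$ for all large $i$.

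\begin{theorem}\label{thm_periodic}
Let $T$ be compact and let $\eps,\kappa\in(0,1)$. There are positive integers $P$ and $\ell$ such that the following holds for every $\alpha\in\Sigma^\omega$. If, among some $\ell$ consecutive integers $s\ge0$, more than $\kappa\ell$ satisfy $M_T(0^s\alpha)>\eps$, then $\alpha$ is eventually $P$-periodic.

In particular, if $\alpha$ is not eventually periodic, then $\{s:M_T(0^s\alpha)>\eps\}$ has density zero.
\end{theorem}

So, up to finite changes, at most $q^P$ patterns are learned with margin above $\eps$ after every preamble. Some hypothesis on several preamble lengths is needed, because any single sequence can be stored in the embedding. For relative Transformers that hypothesis holds automatically.

\begin{corollary}\label{cor_relative}
For every compact relative Transformer $T$ and $\eps>0$ there is $P$ such that every $\alpha$ with $M_T(\alpha)>\eps$ is eventually $P$-periodic. Conversely, for every $P$ some compact relative Transformer has margin $1$ on all eventually $P$-periodic sequences.
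\end{corollary}

We now let the margin depend on the sequence. For infinite sequences put $d_H(\alpha,\beta)=\liminf_n d_H(\alpha_{\le n},\beta_{\le n})$. Call $S\subseteq\Sigma^\omega$ \emph{isolated} if each $\alpha\in S$ has an $r>0$ such that $d_H(\alpha,\beta)>r$ for all $\beta\in S$ that differ from $\alpha$ infinitely often. The isolation theorem~\cite[Theorem 2]{pasten} states that the sequences eventually learned by a compact Transformer form an isolated family. The only further restriction is countability.

\begin{theorem}\label{thm_families}
Some compact Transformer eventually learns every member of $S\subseteq\Sigma^\omega$ if and only if $S$ is countable and isolated. Two multi-head layers suffice.
\end{theorem}

For an example, let $\alpha=123456789101112\ldots$ be Champernowne's sequence. It is normal in base ten~\cite{champernowne}, so the sequences $0^s\alpha$ are at pairwise distance $9/10$. Isolation places no restriction on them, and by Theorem~\ref{thm_families} one Transformer learns them all. Yet by Theorem~\ref{thm_periodic}, for every such Transformer and every $\eps>0$, the margin is at most $\eps$ on a set of preamble lengths of density one.

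\section{Conclusion -- Doubts or Periodicity}

At any fixed accuracy, a compact Transformer sees the last token and a histogram of bounded size, and this description is exact. Separating patterns well in Hamming distance therefore does not remove the dilemmas found in~\cite{pasten}. On any pattern that is not eventually periodic, the model has doubts or makes mistakes after almost every preamble length.

\paragraph{Limitations.} Our results are qualitative, and we report no experiments. The bound on $m$ from our proof grows like a tower of exponentials in the depth, and the proof of Theorem~\ref{thm_periodic} gives no explicit $P$. The converse constructions use the full freedom of the model, namely arbitrary bounded encodings and arbitrary continuous activations. Unbounded biases, sliding windows and length-dependent scaling of the scores lie outside the model. Our statement on chain of thought requires a margin at every step.

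\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm_main}}

We first put the layers in a convenient form. Attention vectors are convex combinations of values, and continuous maps send bounded sets to bounded sets. By induction on the layers, one compact set $K\subseteq\R^d$ contains all hidden vectors and all positional vectors of $T$, on all inputs.

For a given layer, let $G(x,x',p)\in\R^r$ list the quantities $w_h(x,x',p)\,val_h(x)$ and $w_h(x,x',p)$ for all heads. Multiply $G$ by a positive constant so that $\|G\|\le1$ on $K^3$. The convex hull $K'$ of $G(K^3)$ is compact, and the weight coordinates are bounded away from zero on it. Dividing by these coordinates and applying $F$ gives a continuous map $\Phi$ on $K'\times K$ such that
\begin{equation}\label{eq_form}
y_j=\Phi\Big(\frac1j\sum_{i\le j}G(x_i,x_j,p(i,j)),\ x_j\Big).
\end{equation}
We use uniform continuity in the following form. If $\Psi$ is continuous on a compact set and $\theta>0$, there is $C\ge1$ such that, on this set,
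\begin{equation}\label{eq_uc}
\|\Psi(v)-\Psi(v')\|\le\theta+C\|v-v'\|.
\end{equation}
The first term covers pairs that are close enough, and the second covers the others because $\Psi$ is bounded.

Two prompts with equal histograms may have different tokens at most positions, so their hidden vectors need not be close. We compare instead how each position \emph{would} respond to each token. For $\alpha\in\Sigma^n$, $j\in[n]$ and $\sigma\in\Sigma$, let $X^t_j(\alpha,\sigma)$ be the vector at position $j$ after $t$ layers on the input $\alpha_1\ldots\alpha_{j-1}\sigma$. By causality, the actual vector at position $j$ on input $\alpha$ is $X^t_j(\alpha,\alpha_j)$. Put
\[
\err^t_j(\alpha,\beta)=\max_{\sigma}\|X^t_j(\alpha,\sigma)-X^t_j(\beta,\sigma)\|,\qquad D_t(\alpha,\beta)=\E_j\,\err^t_j(\alpha,\beta).
\]
Here and below, the random position $j$ equals $n$ with probability $1/2$ and is otherwise drawn uniformly from $[n]$.

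\begin{lemma}\label{lem_main}
For every $0\le t\le k$ and $\eps>0$ there are $m$ and $\delta>0$ such that every $n$ has a coloring $c\colon[n]\to[m]$ with
\[
d_c(\alpha,\beta)\le\delta\ \Longrightarrow\ D_t(\alpha,\beta)\le\eps\qquad\text{for all }\alpha,\beta\in\Sigma^n.
\]
\end{lemma}

If $\alpha_n=\beta_n$, the final vectors at position $n$ differ by at most $\err^k_n(\alpha,\beta)\le2D_k(\alpha,\beta)$. Since $\out$ is uniformly continuous on $K$, Lemma~\ref{lem_main} with $t=k$ implies Theorem~\ref{thm_main}.

\subsubsection{Proof of Lemma~\ref{lem_main}}

We need a version of the weak regularity lemma~\cite{fk}. For $g,u\in\R^n$ write $\langle g,u\rangle=\frac1n\sum_ig(i)u(i)$ and $\|g\|_2^2=\langle g,g\rangle$.

\begin{lemma}\label{lem_reg}
Let $g_1,\dots,g_n\in[-1,1]^n$ and $\eta>0$. There is a coloring $c$ of $[n]$ with at most $2^{1/\eta^2}$ colors such that, for every $u\in[-1,1]^n$,
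\[
\E_j|\langle g_j,u\rangle|\le\eta+\sum_a|\langle\one_{c^{-1}(a)},u\rangle| .
\]
\end{lemma}

\begin{proof}
Let $\Pi_c$ be the orthogonal projection that averages over each color class. Start with one color. Suppose that $\E_j|\langle g_j-\Pi_cg_j,u\rangle|>\eta$ for some $u\in[-1,1]^n$. The left side is convex in $u$, so we may take $u\in\{-1,1\}^n$. Split each class according to the sign of $u$, obtaining $c'$. Since $\Pi_{c'}u=u$, we have $\langle g_j-\Pi_cg_j,u\rangle=\langle\Pi_{c'}g_j-\Pi_cg_j,u\rangle$. By Pythagoras and Cauchy--Schwarz,
\[
\E_j\|\Pi_{c'}g_j\|_2^2-\E_j\|\Pi_cg_j\|_2^2=\E_j\|\Pi_{c'}g_j-\Pi_cg_j\|_2^2>\eta^2 .
\]
The quantity $\E_j\|\Pi_cg_j\|_2^2$ lies in $[0,1]$, so the process stops after at most $1/\eta^2$ steps. For the final coloring, $\E_j|\langle g_j-\Pi_cg_j,u\rangle|\le\eta$ for all $u$. Also $|\langle\Pi_cg_j,u\rangle|\le\sum_a|\langle\one_{c^{-1}(a)},u\rangle|$, because $\Pi_cg_j$ is constant on classes and bounded by $1$.
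\end{proof}

We prove Lemma~\ref{lem_main} by induction on $t$. Since $X^0_j(\alpha,\sigma)=e(\sigma,j)$, we have $D_0=0$. Assume the lemma for $t$. Write $X,\err$ for $X^t,\err^t$, and let $G,\Phi,p$ describe layer $t+1$. For a \emph{reference prompt} $\gamma\in\Sigma^n$ define
\[
S_j^\gamma(\alpha,\sigma)=\frac1j\Big(\sum_{i<j}G\big(X_i(\gamma,\alpha_i),X_j(\gamma,\sigma),p(i,j)\big)+G\big(X_j(\gamma,\sigma),X_j(\gamma,\sigma),p(j,j)\big)\Big).
\]
This average uses the tokens of $\alpha$ and the responses of $\gamma$. By~\eqref{eq_form},
\[
X^{t+1}_j(\alpha,\sigma)=\Phi\big(S^\alpha_j(\alpha,\sigma),X_j(\alpha,\sigma)\big).
\]
Hence~\eqref{eq_uc} gives a constant $C_0$ with
\begin{equation}\label{eq_step}
D_{t+1}(\alpha,\beta)\le\frac\eps2+C_0\Big(\E_j\max_\sigma\|S^\alpha_j(\alpha,\sigma)-S^\beta_j(\beta,\sigma)\|+D_t(\alpha,\beta)\Big).
\end{equation}
Put $\theta=\min\{1/2,\ \eps/(18C_0)\}$. The event $j<\theta n$ has probability at most $\theta/2$, and any two averages differ by at most $2$. This event therefore contributes at most $\theta$ to each expected difference of averages below.

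\paragraph{Step 1: passing to a reference prompt.} Let $C$ be given by~\eqref{eq_uc} for $G$ and $\theta$. For $j\ge\theta n$ and every $\sigma$,
\begin{align*}
\|S^\alpha_j(\alpha,\sigma)-S^\gamma_j(\alpha,\sigma)\|&\le\theta+C\Big(\frac1j\sum_{i\le j}\err_i(\alpha,\gamma)+\err_j(\alpha,\gamma)\Big)\\
&\le\theta+C\Big(\frac{2D_t(\alpha,\gamma)}{\theta}+\err_j(\alpha,\gamma)\Big).
\end{align*}
So the expectation over all $j$ of the maximum over $\sigma$ is at most $2\theta+3CD_t(\alpha,\gamma)/\theta$. Apply the induction hypothesis with accuracy $\theta^2/(3C)$, obtaining $m_0,\delta_0$ and a coloring $c_0$. Then
\begin{equation}\label{eq_freeze}
d_{c_0}(\alpha,\gamma)\le\delta_0\quad\Longrightarrow\quad\E_j\max_\sigma\|S^\alpha_j(\alpha,\sigma)-S^\gamma_j(\alpha,\sigma)\|\le3\theta .
\end{equation}

\paragraph{Step 2: boundedly many references suffice.} Let $\Gamma\subseteq\Sigma^n$ be a maximal set whose pairwise $d_{c_0}$-distances exceed $\delta_0/2$. Every prompt is within $\delta_0/2$ of a member of $\Gamma$. The histograms lie in the compact simplex $\Delta([m_0]\times\Sigma)$, so $|\Gamma|$ is bounded in terms of $m_0,q,\delta_0$ alone.

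\paragraph{Step 3: one coloring for all references.} For each $\gamma\in\Gamma$, each $\sigma,\tau\in\Sigma$ and each coordinate $b\in[r]$, define vectors in $[-1,1]^n$ by
\[
g_j^{\gamma,\sigma,\tau,b}(i)=\begin{cases}\dfrac{\theta n}{j}\,G_b\big(X_i(\gamma,\tau),X_j(\gamma,\sigma),p(i,j)\big)&\text{if }i<j\text{ and }j\ge\theta n,\\[4pt]0&\text{otherwise.}\end{cases}
\]
Apply Lemma~\ref{lem_reg} to each of these $|\Gamma|q^2r$ families, with $\eta=\theta^2/(3rq^2)$. Let $c$ be the common refinement of $c_0$ and all the resulting colorings. It has at most $m_02^{|\Gamma|q^2r/\eta^2}$ colors, a number bounded independently of $n$.

Given $\alpha,\beta$, put $u_\tau(i)=\one[\alpha_i=\tau]-\one[\beta_i=\tau]$. For $j\ge\theta n$, the terms with $i=j$ cancel and
\[
\big(S^\gamma_j(\alpha,\sigma)-S^\gamma_j(\beta,\sigma)\big)_b=\frac1\theta\sum_\tau\langle g_j^{\gamma,\sigma,\tau,b},u_\tau\rangle .
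\]
For $u=u_\tau$ and any coloring that $c$ refines, the sum over colors in Lemma~\ref{lem_reg} is at most $2d_c(\alpha,\beta)$. Bound the maxima over $\sigma$ and $b$ by sums. If $d_c(\alpha,\beta)\le\eta$, we obtain for every $\gamma\in\Gamma$
\begin{equation}\label{eq_linear}
\E_j\max_\sigma\|S^\gamma_j(\alpha,\sigma)-S^\gamma_j(\beta,\sigma)\|\le\theta+\frac{rq^2}{\theta}\cdot3\eta=2\theta .
\end{equation}

\paragraph{Step 4: conclusion.} Let $\delta=\min\{\delta_0/2,\eta\}$ and suppose that $d_c(\alpha,\beta)\le\delta$. Then $d_{c_0}(\alpha,\beta)\le\delta_0/2$. Hence $D_t(\alpha,\beta)\le\theta$, and some $\gamma\in\Gamma$ is within $d_{c_0}$-distance $\delta_0$ of both $\alpha$ and $\beta$. Use~\eqref{eq_freeze} for $\alpha$, then~\eqref{eq_linear}, then~\eqref{eq_freeze} for $\beta$. The expectation in~\eqref{eq_step} is at most $8\theta$, so $D_{t+1}(\alpha,\beta)\le\eps/2+9C_0\theta\le\eps$. \qed

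\subsection{Proof of Theorem~\ref{thm_converse}}

In all our constructions $d$ is taken large enough to hold the listed data, and continuous functions defined on closed sets are extended to the whole space by Tietze's theorem.

\begin{lemma}\label{lem_hist}
Let $c_j\colon[j]\to[m]$, $j\in\N$, be colorings. Suppose that $e(\sigma,j)$ contains the one-hot code of $\sigma$ and the numbers $s_{j,a}=|c_j^{-1}(a)|/j$ for $a\in[m]$. Then one layer with $m+1$ heads and a compact encoding can output, at every position $j$, any given continuous function of $z_{c_j}(\alpha_{\le j})$ and $e(\alpha_j,j)$.
\end{lemma}

\begin{proof}
For $i\le j$ let $p(i,j)$ be the one-hot code of $c_j(i)$. All heads use the one-hot code of the token as their value. Head $0$ has weight $1$, and head $a\in[m]$ has weight $2^{p(i,j)_a}$. With $z=z_{c_j}(\alpha_{\le j})$, their outputs at position $j$ are
\[
v^0(\sigma)=\sum_az(a,\sigma),\qquad v^a(\sigma)=\frac{v^0(\sigma)+z(a,\sigma)}{1+s_{j,a}} .
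\]
So $z(a,\sigma)=(1+s_{j,a})v^a(\sigma)-v^0(\sigma)$ is a continuous function of the arguments of $F$.
\end{proof}

Clearly (iii) implies (ii). For (ii)$\Rightarrow$(i), approximate $f$ within $\eps/3$ by a compact Transformer and apply Theorem~\ref{thm_main} with $\eps/3$.

For (i)$\Rightarrow$(iii), take $m,\delta,c_n$ for $f$ and $\eps$. Cover $\Delta([m]\times\Sigma)$ by finitely many open $\ell_1$-balls of radius $\delta$, and let $\psi_1,\dots,\psi_R$ be a continuous partition of unity subordinate to this cover. For each $l\in[R]$, $\sigma\in\Sigma$ and $n$, choose a word $\gamma\in\Sigma^n$ ending in $\sigma$ with $\psi_l(z_{c_n}(\gamma))>0$, and put $\pi_l(\sigma,n)=f(\gamma)$. If there is no such word, let $\pi_l(\sigma,n)$ be any distribution.

Store $\pi_1(\sigma,n),\dots,\pi_R(\sigma,n)$ in $e(\sigma,n)$, along with the data for Lemma~\ref{lem_hist}. This embedding is bounded. Let $\out$ be the Euclidean projection of the first $q$ coordinates onto $\Delta(\Sigma)$. By Lemma~\ref{lem_hist}, one layer computes
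\[
T(\alpha)=\sum_l\psi_l(z_{c_n}(\alpha))\,\pi_l(\alpha_n,n),\qquad\alpha\in\Sigma^n .
\]
Whenever the $l$th coefficient is positive, $\pi_l(\alpha_n,n)=f(\gamma)$ for a word $\gamma$ with $\gamma_n=\alpha_n$ and $d_{c_n}(\alpha,\gamma)<\delta$. Thus $T(\alpha)$ is a convex combination of points within $\eps$ of $f(\alpha)$. \qed

\subsection{Proof of Corollary~\ref{cor_collapse}}

Take $m,\delta,c_N$ from Theorem~\ref{thm_main}. For each length $N\le n/\delta$, offset $0\le s<N-n$, color $a$ and token $\sigma$, consider the count
\[
|\{i\in[n]:c_N(s+i)=a,\ u_i=\sigma\}|.
\]
Let $\mathcal G$ consist of the words $u$ for which all these counts are within $\delta n/(mq)$ of their expectations. By Hoeffding's inequality and a union bound, the complement of $\mathcal G$ has probability at most
\[
2mq(n/\delta)^2\exp\big(-2\delta^2n/(mq)^2\big).
\]
For large $n$ this is at most $e^{-bn}$, where $b=\delta^2/(mq)^2$.

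Let $u,v\in\mathcal G$ and $N=|xuy|$. If $N\le n/\delta$, the counts for $s=|x|$ give
\[
d_{c_N}(xuy,xvy)\le\frac1{2N}\cdot mq\cdot\frac{2\delta n}{mq}\le\delta.
\]
If $N>n/\delta$, then $d_{c_N}(xuy,xvy)\le n/N<\delta$. The two prompts have the same last token because $y$ is nonempty, so Theorem~\ref{thm_main} applies. \qed

\subsection{Proof of Theorem~\ref{thm_periodic}}

Take $m,\delta,c_n$ from Theorem~\ref{thm_main} for the given $\eps$, with $\delta\le1$. We will find $q+1$ learned shifts of $\alpha$ whose histograms are close at almost all times. At any time two of them carry the same token, and by the next lemma they then agree for a long stretch. This makes $\alpha$ periodic on most stretches, and the same lemma upgrades this to eventual periodicity.

\begin{lemma}\label{lem_split}
Let $\beta,\gamma\in\Sigma^\omega$ satisfy $\gap_n(\beta)>\eps$ and $\gap_n(\gamma)>\eps$. If $\beta_n=\gamma_n$ and $d_{c_n}(\beta_{\le n},\gamma_{\le n})\le\delta$, then $\beta_{n+1}=\gamma_{n+1}$.
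\end{lemma}

\begin{proof}
Otherwise the probability of $\beta_{n+1}$ minus that of $\gamma_{n+1}$ is above $\eps$ under $T(\beta_{\le n})$ and below $-\eps$ under $T(\gamma_{\le n})$. This contradicts $\|T(\beta_{\le n})-T(\gamma_{\le n})\|\le\eps$.
\end{proof}

To find the shifts we use two classical facts~\cite[Chapter I, \S7]{katznelson}. By Herglotz's theorem, a positive definite $\rho\colon\Z\to\R$ with $\rho(0)=1$ has the form $\rho(u)=\int z^u\,d\lambda(z)$ for a probability measure $\lambda$ on the unit circle. By Wiener's lemma, a finite measure $\mu$ on the circle without atoms satisfies $\frac1{2W+1}\sum_{|u|\le W}|\int z^u\,d\mu|^2\to0$ as $W\to\infty$.

\begin{lemma}\label{lem_harm}
Let $\rho\colon\Z\to\R$ be positive definite with $\rho(0)=1$, and let $\eta>0$ and $R\in\N$. There are integers $0\le h_1<\dots<h_R$ and a set $E\subseteq\Z$ with $|E\cap[-W,W]|=o(W)$ such that
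\[
|2\rho(u)-\rho(u+h_a-h_b)-\rho(u-h_a+h_b)|\le\eta\qquad\text{for all }a,b\in[R],\ u\notin E.
\]
\end{lemma}

\begin{proof}
The expression inside the absolute value equals $\int z^u|z^{h_a}-z^{h_b}|^2\,d\lambda(z)$. Write $\lambda=\lambda_1+\lambda_2+\lambda_3$ as a sum of positive measures, where $\lambda_1$ is supported on a finite set $Y$, $\lambda_2$ has mass at most $\eta/12$, and $\lambda_3$ has no atoms. The points $(z^h)_{z\in Y}$, $h\ge0$, lie in a compact torus. So there are $h_1<\dots<h_R$ with $|z^{h_a}-z^{h_b}|^2\le\eta/3$ for all $z\in Y$ and all $a,b$. Then $\lambda_1$ and $\lambda_2$ each contribute at most $\eta/3$. By Wiener's lemma for $|z^{h_a}-z^{h_b}|^2\,d\lambda_3$, the contribution of $\lambda_3$ exceeds $\eta/3$ in absolute value only for $u$ in a set of density zero. Let $E$ be the union of these sets over $a,b$.
\end{proof}

Suppose that the theorem fails. Then for every $\ell$ it fails for the pair $(P,\ell)=(\ell!,\ell)$. After prepending zeros to the counterexample, we have a sequence $\alpha$ that is not eventually $\ell!$-periodic and a set $A\subseteq\{0,\dots,\ell-1\}$ with
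\[
|A|>\kappa\ell,\qquad M_T(0^s\alpha)>\eps\quad\text{for all }s\in A.
\]
Choose $n_0\ge\ell$ such that $\gap_n(0^s\alpha)>\eps$ for all $s\in A$ and $n\ge n_0$, and put $N=\ell n_0$. The objects $\alpha,A,n_0,N$ all depend on $\ell$.

Give the finitely supported real functions on $\Z\times\Sigma$ the inner product $\langle f,g\rangle=\frac1N\sum_{i,\sigma}f(i,\sigma)g(i,\sigma)$, with norm $\|\cdot\|_2$. For $s\in\Z$ define the unit vector
\[
f_s(i,\sigma)=\one[\,1\le i-s\le N\text{ and }\alpha_{i-s}=\sigma\,].
\]
Then $\langle f_s,f_{s'}\rangle=\rho_\ell(s-s')$ for a positive definite function $\rho_\ell\colon\Z\to[0,1]$. Pass to a subsequence of $\ell$ along which $\rho_\ell$ converges pointwise. The limit $\rho$ is positive definite, and $\rho(0)=1$.

\paragraph{Constants.} The following are chosen in order, and none depends on $\ell$. Put
\[
\theta=\delta/8,\qquad\eta=\frac{\theta^2\delta^2}{12q},\qquad R=\lceil4q/\kappa\rceil,\qquad J=\lceil2/\kappa\rceil .
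\]
Take $h_1,\dots,h_R$ and $E$ from Lemma~\ref{lem_harm}, and put
\[
P_0=h_R!,\qquad L=JP_0+h_R,\qquad\zeta=\frac{\theta\kappa}{4(L+1)} .
\]
Choose $W\in\N$ such that $R^22^{mq}\cdot4|E\cap[-W,W]|/\eta\le\zeta W$. From now on $\ell$ is a sufficiently large member of the subsequence. Since $N=\ell n_0\ge\ell^2$, we may assume that
\begin{equation}\label{eq_large}
\ell\ge W,\qquad\theta N\ge n_0,\qquad\theta N\ge\ell+L,\qquad\frac{\ell}{\theta N}\le\frac\delta2 .
\end{equation}

\paragraph{Step 1: at each time, most groups of shifts have close histograms.} For $n\le N$ and $Z\subseteq[m]\times\Sigma$, let $g_{n,Z}(i,\sigma)=\one[i\in[n]\text{ and }(c_n(i),\sigma)\in Z]$. Then $\|g_{n,Z}\|_2^2\le q$. Call a pair $(s,n)$ with $0\le s<\ell$ and $n\in[N]$ \emph{bad} if
\begin{equation}\label{eq_bad}
\langle f_{s+h_a}-f_{s+h_b},\,g_{n,Z}\rangle>\theta\delta/2
\end{equation}
for some $a,b\in[R]$ and some $Z$.

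Fix $n,a,b,Z$ and an interval of $W$ consecutive integers. Let $B$ be the set of $s$ in this interval that satisfy~\eqref{eq_bad}, and put $v_s=f_{s+h_a}-f_{s+h_b}$. With $u=s-s'$,
\[
\langle v_s,v_{s'}\rangle=2\rho_\ell(u)-\rho_\ell(u+h_a-h_b)-\rho_\ell(u-h_a+h_b).
\]
This is always at most $4$. By Lemma~\ref{lem_harm} and pointwise convergence, for large $\ell$ it is at most $2\eta$ whenever $|u|\le W$ and $u\notin E$. Summing~\eqref{eq_bad} over $B$ and using Cauchy--Schwarz, we get
\[
3\eta|B|^2=\frac{\theta^2\delta^2|B|^2}{4q}\le\Big\|\sum_{s\in B}v_s\Big\|_2^2\le2\eta|B|^2+4|B|\,|E\cap[-W,W]| .
\]
Hence $|B|\le4|E\cap[-W,W]|/\eta$. Sum over $a,b,Z$, and cover $\{0,\dots,\ell-1\}$ by at most $2\ell/W$ intervals. For each $n$, at most $2\zeta\ell$ pairs $(s,n)$ are bad.

For $0\le s'<\ell$ and $n\le N$, the mass that the histogram $z_{c_n}((0^{s'}\alpha)_{\le n})$ gives to $Z$ is $\frac Nn\langle f_{s'},g_{n,Z}\rangle$, plus a term in $[0,\ell/n]$ coming from the preamble. Also, $d_{c_n}$ is the maximum over $Z$ of the difference between the masses that two histograms give to $Z$. So if $n\ge\theta N$, the pair $(s,n)$ is not bad, and $s+h_a,s+h_b\in A$, then by~\eqref{eq_large}
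\begin{equation}\label{eq_close}
d_{c_n}\big((0^{s+h_a}\alpha)_{\le n},(0^{s+h_b}\alpha)_{\le n}\big)\le\frac Nn\cdot\frac{\theta\delta}2+\frac\ell n\le\delta .
\end{equation}

\paragraph{Step 2: choosing one group.} Let $Q$ be the set of $s\in\{0,\dots,\ell-1\}$ such that $s+h_a\in A$ for at least $q+1$ indices $a$. Counting the pairs $(s,a)$ with $s+h_a\in A$ gives $R(|A|-h_R)\le R|Q|+q\ell$. Thus $|Q|\ge\kappa\ell-h_R-\kappa\ell/4\ge\kappa\ell/2$ for large $\ell$. There are at most $2\zeta\ell N$ bad pairs, so some $s\in Q$ belongs to at most $4\zeta N/\kappa$ of them. Fix this $s$.

Call $n$ \emph{clean} if $\theta N\le n\le N-L$ and none of $(s,n),\dots,(s,n+L)$ is bad. The number of $n\in[N]$ that are not clean is at most
\begin{equation}\label{eq_clean}
\theta N+L+(L+1)\frac{4\zeta N}\kappa=2\theta N+L .
\end{equation}

\paragraph{Step 3: periodicity near clean times.} Let $n$ be clean. At least $q+1$ of the shifts $s+h_a$ lie in $A$, and there are only $q$ tokens. So there are $a<b$ with $s+h_a,s+h_b\in A$ such that $0^{s+h_a}\alpha$ and $0^{s+h_b}\alpha$ agree at position $n$. Since $n\ge n_0$, Lemma~\ref{lem_split} and~\eqref{eq_close} show by induction that they agree at all of $n,\dots,n+L$. This means that
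\[
\alpha_{i+h_b-h_a}=\alpha_i\qquad\text{for }n-s-h_b\le i\le n-s-h_b+L .
\]
These indices are positive by~\eqref{eq_large}, and their range contains $[n-s,\,n-s+JP_0]$. Since $h_b-h_a$ divides $P_0$, we conclude that
\begin{equation}\label{eq_local}
\alpha_{n-s+jP_0}=\alpha_{n-s}\qquad\text{for all clean }n\text{ and all }j\in[J].
\end{equation}

\paragraph{Step 4: eventual periodicity.} There are $t,t'\in A$ with $t'-t=jP_0$ for some $j\in[J]$. Otherwise the elements of $A$ in each residue class modulo $P_0$ would be more than $JP_0$ apart, giving $|A|\le\ell/J+P_0<\kappa\ell$ for large $\ell$.

Put $\beta=0^t\alpha$ and $\gamma=0^{t'}\alpha$. By~\eqref{eq_local}, they agree at position $n-s+t'$ for every clean $n$. These positions are positive, and at most $\ell$ of them exceed $N$. By~\eqref{eq_clean} and~\eqref{eq_large}, the number of positions in $[N]$ at which $\beta$ and $\gamma$ differ is at most
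\[
2\theta N+L+\ell\le3\theta N<\delta N/2 .
\]
Hence some $n\in(N/2,N]$ has $\beta_n=\gamma_n$, and for this $n$ we have $n\ge n_0$ and $d_H(\beta_{\le n},\gamma_{\le n})\le\delta$.

We finish as in the isolation argument of~\cite{pasten}. Since $d_{c_n}\le d_H$, Lemma~\ref{lem_split} gives $\beta_{n+1}=\gamma_{n+1}$. Appending a common token does not increase $d_H$, so by induction $\beta$ and $\gamma$ agree at all later positions. Thus $\alpha$ is eventually $jP_0$-periodic. For $\ell\ge JP_0$ the number $jP_0$ divides $\ell!$, a contradiction.

For the last sentence of the theorem, let $\alpha$ be a sequence that is not eventually periodic. By what we have proved, $\{s:M_T(0^s\alpha)>\eps\}$ has upper density at most $\kappa$ for every $\kappa\in(0,1)$. \qed

\subsection{Proof of Corollary~\ref{cor_relative}}

Let $T$ be compact and relative, and fix $\alpha$ and $s$. Let $\epsilon^t_j$ be the distance, after $t$ layers, between the vector at position $j$ on input $\alpha$ and the vector at position $j+s$ on input $0^s\alpha$. We claim that $\epsilon_j^t\to0$ as $j\to\infty$. We have $\epsilon^0_j=0$. For the inductive step, match the term $i$ in the first average~\eqref{eq_form} with the term $i+s$ in the second. Their positional vectors coincide. By~\eqref{eq_uc}, for every $\theta>0$ there is $C$ such that the two averages differ by at most
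\[
\theta+C\Big(\frac1j\sum_{i\le j}\epsilon^t_i+\epsilon^t_j\Big)+\frac{2s}j .
\]
So their difference tends to $0$, and $\epsilon_j^{t+1}\to0$ by uniform continuity of $\Phi$. By uniform continuity of $\out$, it follows that $M_T(0^s\alpha)=M_T(\alpha)$ for all $s$. Theorem~\ref{thm_periodic} with $\kappa=1/2$ gives the first assertion, which is vacuous for $\eps\ge1$.

For the converse, use one-hot embeddings, one-hot values and two heads. Head $0$ has weight $1$. Head $1$ has weight $2$ if $P$ divides $j+1-i$, and weight $1$ otherwise. On an eventually $P$-periodic input $\alpha$, their outputs $v^0,v^1$ at position $j$ satisfy
\[
(1+1/P)\,v^1(\sigma)-v^0(\sigma)=\one[\alpha_{j+1}=\sigma]/P+o(1)\qquad(j\to\infty),
\]
by the computation in Lemma~\ref{lem_hist}. Projecting $(P+1)v^1-Pv^0$ onto $\Delta(\Sigma)$ gives margin $1$. \qed

\subsection{Proof of Theorem~\ref{thm_families}}

Suppose that a compact $T$ learns every member of $S$. Then $S$ is isolated by~\cite[Theorem 2]{pasten}. Each learned sequence is the greedy continuation of one of its finite prefixes, so $S$ is countable.

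Conversely, let $S$ be countable and isolated. Finite changes preserve margins, so it suffices to learn a list $\alpha^1,\alpha^2,\dots$ containing one representative of each class of $S$ modulo finite changes. Choose $1\ge r_1\ge r_2\ge\dots>0$ such that $d_H(\alpha^l,\alpha^{l'})>r_l$ whenever $l'\ne l$. If the list is finite, pad it with arbitrary sequences having $r_l=0$, which need not be learned.

Give position $j$ the label $l(j)$, where $2^{l(j)-1}$ is the largest power of two dividing $j$. The positions with label $l$ have density $2^{-l}$. Each position will test whether the input is close to the sequence named by its label.

\paragraph{First layer.} Store $r_{l(j)}$ in the embedding at position $j$. Apply Lemma~\ref{lem_hist} with color set $\Sigma$ and $c_j(i)=\alpha_i^{l(j)}$. On input $\beta$ we have $d_H(\beta_{\le j},\alpha^{l(j)}_{\le j})=1-\sum_\sigma z_{c_j}(\beta_{\le j})(\sigma,\sigma)$. So the layer can keep the embedding and also output
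\[
b_j=\max\big\{0,\ r_{l(j)}-d_H(\beta_{\le j},\alpha^{l(j)}_{\le j})\big\}\in[0,1].
\]
Suppose that $\beta=\alpha^l$ with $r_l>0$. Then $b_j=r_l$ at all positions with label $l$. For each fixed $l'\ne l$, we have $b_j=0$ at all sufficiently late positions with label $l'$. The positions with label above $l'$ have density $2^{-l'}$, which tends to $0$ as $l'$ grows. Therefore
\[
B_n:=\frac1n\sum_{j\le n}b_j\longrightarrow\lambda_l:=2^{-l}r_l .
\]

\paragraph{Second layer.} One uniform head computes $B_n$. Since $\lambda_{l+1}\le\lambda_l/2$, the intervals $(0.8\lambda_l,1.2\lambda_l)$ are pairwise disjoint. For $r_l>0$, let $\psi_l\colon\R\to[0,1]$ be continuous, supported in the $l$th interval and equal to $1$ near $\lambda_l$. For $r_l=0$ let $\psi_l=0$.

We also store in the embedding at position $n$ the $q$ numbers
\[
\xi_{n,\sigma}=\sum_l2\cdot3^{-l}\,\one[\alpha^l_{n+1}=\sigma],\qquad\sigma\in\Sigma.
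\]
They lie in the middle-thirds Cantor set, on which each ternary digit is a continuous function. So there are continuous $\chi_l\colon\R\to[0,1]$ with $\chi_l(\xi_{n,\sigma})=\one[\alpha^l_{n+1}=\sigma]$. Let the output at position $n$ be the softmax of the logits
\[
\sum_l2^{-l}\,\psi_l(B_n)\,\chi_l(\xi_{n,\sigma}),\qquad\sigma\in\Sigma.
\]
The series converges uniformly, so it is a continuous function of $B_n$ and $\xi_{n,\sigma}$. All stored data are bounded, so the resulting Transformer $T$ is compact. On input $\alpha^l$ with $r_l>0$, and for large $n$, the logit of $\sigma$ is $2^{-l}\one[\alpha^l_{n+1}=\sigma]$. Hence
\[
M_T(\alpha^l)=\frac{\exp(2^{-l})-1}{\exp(2^{-l})+q-1}>0,
\]
and $T$ eventually learns every member of $S$. \qed

\end{document}
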